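# A Tight Trade-off between Efficiency and Deficit in Single-Requester Trust-Based Task Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-based mechanisms allocate tasks using the performers' reports about one another's reliability, and make payments depend on whether the tasks succeed. They are efficient, but the centre can lose almost the entire value of the tasks. We determine how much efficiency must be given up to reduce this deficit.

We consider one requester with known additive values for $m$ tasks, and $n$ risk-neutral performers with arbitrary XOR costs. The tasks in any one allocation are worth at most $1$. Mechanisms must be ex-post incentive compatible, and participation and budget constraints must hold in expectation at every type profile. When trust is the average of the reports and the deficit may not exceed $S$, the optimal worst-case welfare loss is

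$$\Theta\!\left(\min\left\{\sqrt{\frac{\ln m}{n}},\ \frac{\ln m}{nS}\right\}\right)$$

for $n\ge400$, $n^{16}\le m\le 2^n$ and $0\le S\le 1/500$. Our mechanism extends to every trust function, with a guarantee governed by the sum of the agents' squared influences. The matching lower bound uses correlated failures and a performer with exponentially many bids. With independent failures and polynomially many tasks and bids, the mechanism is still optimal within a factor $O(\sqrt{\ln n})$.

## 1. Introduction

The agents who know most about a contractor's reliability are often its competitors. Ramchurn, Mezzetti, Giovannucci, Rodriguez-Aguilar, Dash, and Jennings (2009) showed that a centre can nevertheless elicit their opinions and allocate tasks efficiently. Their Generalised Trust-Based Mechanism (GTBM) gives every agent, including every loser, a stake in the realised outcome.

These stakes are expensive. The deficit can approach the whole value of the tasks, even in a large society where each opinion carries little weight (Example 1). Ramchurn et al. identify the trade-off between efficiency and the centre's budget, and leave it open in their Sections 3.3.2 and 6.

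We resolve this trade-off for a single requester with known additive values and risk-neutral performers with combinatorial costs. Let $V$ be the largest total value of the tasks in one allocation. Our contributions are as follows.

1. We show that a useful guarantee must be additive. Even for one task and averaged reports, the best *fraction* of the optimal welfare that can be guaranteed without a deficit is exactly $1/n$ (Proposition 1).

2. We give a mechanism for arbitrary trust functions. Suppose agent $i$ can move any probability of success by at most $\omega_i$, and let $H=\sum_i\omega_i^2$. With no expected deficit, the mechanism loses $O(V\sqrt{H\ln(nm)})+V/n$ in welfare. With a permitted deficit $S$, it loses $O(V^2H\ln(nm)/S)+V/n$ (Theorem 1). Neither bound depends on the number of bids or allocations.

3. We prove that both bounds are optimal up to constants for averaged reports, when $n\ge 400$, $n^{16}\le m\le2^n$ and $S\le V/500$ (Theorem 2). This covers all randomised ex-post incentive compatible and individually rational mechanisms, with unlimited outcome-contingent payments. The proof uses correlated failures and exponentially many bids. Theorem 3 removes both features, for polynomial $m$, at the cost of a factor $O(\sqrt{\ln n})$.

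Section 2 reviews earlier work and Section 3 treats a single task. Section 4 presents the general mechanism, Section 5 proves its optimality, and Section 6 discusses limitations.

## 2. Related Work

Porter, Ronen, Shoham, and Tennenholtz (2008) used execution-contingent payments to elicit each performer's own probability of success. Mezzetti (2004) obtained efficiency under interdependent values from a second round of reports. Ramchurn et al. (2009) introduced third-party reports, and Zhao, Ramchurn, and Jennings (2015) characterised when payments of this kind are truthful. Bergemann et al. (2024) let the designer observe an estimate of the state after allocating. Their pivot payments credit an agent for its information, and we adopt that idea. This work concerns the implementation of the efficient allocation. To our knowledge, the best welfare attainable under a bound on the deficit has not been determined.

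Another literature exploits the small influence of individual agents. McLean and Postlewaite (2015) obtain approximate incentive compatibility for informationally small agents. Nissim, Smorodinsky, and Tennenholtz (2012) obtain exact truthfulness with loss $O(\sqrt{\ln n/n})$. Their general construction uses finite type spaces, lets the designer restrict the agents' later actions, and depends on the number of alternatives. Additive guarantees also appear in impartial selection, where there are no costs or payments (Caragiannis, Christodoulou, & Protopapas, 2019; Cembrano, Fischer, Hannon, & Klimm, 2022).

Several of our tools are known:

- Regularised welfare maximisation is truthful with suitable payments (Huang & Kannan, 2012). The stability of entropic regularisers is standard in online learning (Cesa-Bianchi & Lugosi, 2006).
- Random decisions with inverse-probability weights allow counterfactual forecasts to be scored (Chen, Kash, Ruberry, & Shnayder, 2014).
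- Truthfulness makes utility convex in beliefs and costs (Frongillo & Kash, 2012). Boutilier (2012) applies this to an expert with a stake in the decision.

## 3. Single Task Allocation under a Budget

### 3.1 The Model

The centre gains $V$ if its task is completed. There are $n\ge2$ risk-neutral agents with quasi-linear utilities. The private type of agent $i$ consists of a cost $c_i\ge0$, incurred on attempting the task, and a vector $\eta_i\in[0,1]^n$ of *ratings* of the performers.

A known *trust function* maps the true ratings to the true probabilities of success (POS). Under *averaging trust*, the POS of $j$ is $p_j=\frac1n\sum_i\eta_i^j$.

A mechanism maps reports to a lottery over allocations. Its payments may depend on the reports, the draw and the observed outcome. The *rent* $U_i$ is agent $i$'s expected utility when all agents are truthful. *Welfare* is the expected value of completed work minus expected cost, and $\mathrm{OPT}$ is its maximum over allocations.

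**Definition 1.** A mechanism is **admissible** if it has the following two properties at every type profile.

- *Ex-post incentive compatibility:* truth-telling is optimal for each agent when the others are truthful.
- *Individual rationality:* $U_i\ge0$ for all $i$.

**Definition 2.** The **loss** at a profile is $\mathrm{OPT}$ minus the mechanism's welfare. The **deficit** is the expected total payment minus the expected value of completed work. Equivalently,

$$\text{deficit}=\sum_iU_i-\text{welfare}.\tag{1}$$

The loss and deficit of a mechanism are the suprema over profiles.

These definitions and the next lemma apply unchanged to several tasks.

**Lemma 1.** *Fix an admissible mechanism and the types of all agents except one. Let $U(\theta)$ be that agent's rent at type $\theta$.*

*(a) If $\theta$ and $\theta'$ have the same ratings and costs $c$ and $c'$, then $U(\theta')\ge U(\theta)+\mathbb E[c(K)-c'(K)]$, where $K$ is the allocation drawn at $\theta$.*

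*(b) Suppose the costs at $\theta$ are the $(\lambda,1-\lambda)$ mixture of those at $\theta'$ and $\theta''$. Suppose the same holds, for every allocation, for the distribution of the observed outcome. Then $U(\theta)\le\lambda U(\theta')+(1-\lambda)U(\theta'')$.*

*Proof.* In (a), the right side is what $\theta'$ obtains by reporting $\theta$. In (b), $U(\theta)$ is the mixture of what $\theta'$ and $\theta''$ obtain by reporting $\theta$, and neither gains from that report. □

### 3.2 The Cost of a Multiplicative Guarantee

**Example 1.** A harbour authority wants one inspection, worth $1$, and uses averaging trust. All ratings are $1$ and all costs are $1-1/n$, so $\mathrm{OPT}=1/n$. By rating its rivals $0$, any firm could remove their surplus. The GTBM therefore gives every firm a rent of $1/n$, even with the reduced payments of Ramchurn et al. (2009, Equation 22). The deficit is $1-1/n$.

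Settling for a constant fraction of the optimum does not avoid such rents.

**Proposition 1.** *Consider one task and averaging trust. If an admissible mechanism always has welfare at least $\alpha\,\mathrm{OPT}$ and total rent at most $k\,\mathrm{OPT}$, then $k\ge\alpha n$. Without a deficit, the largest achievable $\alpha$ is $1/n$.*

*Proof.* Take $V=1$, $\varepsilon\in(0,1)$ and $x=\varepsilon/n$. Let all ratings be $1$ and all costs $1-x$. Write $U_i(s)$ for $i$'s rent when its rating of each rival is changed to $1-s$.

At $s=\varepsilon$ the rivals have zero surplus. Agent $i$ must then be hired with probability at least $\alpha$ whenever its own surplus is positive, however small. Lemma 1(a) gives $U_i(\varepsilon)\ge\alpha x$. Also $U_i(1)\le kx$, so Lemma 1(b) gives

$$\alpha x\le(1-\varepsilon)U_i(0)+\varepsilon kx .$$

The profile with $s=0$ is common to all $i$, so $\sum_iU_i(0)\le kx$. Summing and letting $\varepsilon\to0$ yields $\alpha n\le k$.

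Without a deficit, Equation (1) lets us take $k=1$. To attain $\alpha=1/n$, choose an agent uniformly, hire it if its reported surplus is positive, and pay it $V$ on success. □

The obstacle arises where the surplus is very small. We therefore turn to additive loss.

## 4. The Generalised Mechanism

### 4.1 The Combinatorial Setting

There are now $m$ tasks. Task $t$ has a known value $V_t\ge0$, and $V(B)=\sum_{t\in B}V_t$. Agent $j$ has a public family of permitted bundles and an arbitrary private cost $c_j(B)\ge0$ for each. An allocation $K$ gives each agent one permitted bundle or nothing, and the bundles must be disjoint. Idleness costs nothing. Put $V=\max_K\sum_jV(K_j)$.

Each performer $j$ has a random set $Z_j$ of tasks that it would complete. Given bundle $B$, it completes $B\cap Z_j$, and the centre observes this set. The $Z_j$ are independent across performers. As in Ramchurn et al. (2009, Section 4.1), one performer's failures may be correlated.

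A rating of $j$ is a distribution for $Z_j$, and the trust function maps the ratings to the true distributions. Averaging trust takes the average of the $n$ ratings of $j$.

Write $p_{jt}(\eta)=\Pr[t\in Z_j]$. The *influence* $\omega_i$ is the supremum of the change in any $p_{jt}$ that can be caused by changing $\eta_i$ alone. Let $H=\sum_i\omega_i^2$, which we assume is positive. For a weighted average, $H$ is the sum of the squared weights. For averaging trust, $H=1/n$.

### 4.2 The Allocation Rule and Payment Scheme

Each agent's main rent will be the improvement due to its participation *and* its information. We smooth the allocation so that the informational part is quadratic in $\omega_i$ and proportional to the volume of work assigned. A small commission on that work can then pay for all the information.

The parameters are a commission $\gamma\ge0$ and a smoothing level $\tau>0$. Set

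$$\kappa=\frac1{n^2m},\qquad \rho=1-nm\kappa=1-\frac1n,\qquad\Lambda=\ln(1+1/\kappa),$$

and let $r(z)=(z+\kappa)\ln(1+z/\kappa)-z$. Then $r(0)=0$ and $r'(z)=\ln(1+z/\kappa)$. Thus $r$ is increasing and convex on $[0,1]$, with $r(1)\le\Lambda$.

For a lottery $y$ over allocations, let $z_{jt}(y)$ be the probability that $j$ is assigned $t$, and let $c_j(y)$ be $j$'s expected cost. Define

$$F(y;p,c)=\sum_{j,t}V_t\Big[z_{jt}(y)(p_{jt}-\gamma)-\tau\,r\big(z_{jt}(y)\big)\Big]-\sum_jc_j(y).\tag{2}$$

This function is concave in $y$ and affine in $p$. Given reports $(\hat\eta,\hat c)$, put $\hat p=p(\hat\eta)$. The centre proceeds as follows.

1. It finds a lottery $y^*$ maximising $F(\cdot\,;\hat p,\hat c)$.

2. For each $i$, it forms the pessimistic estimates $p^i_{jt}=\inf_{\eta_i}p_{jt}(\eta_i,\hat\eta_{-i})$. It finds a lottery $y^i$ maximising $F(\cdot\,;p^i,\hat c)$ among those that leave $i$ idle. Ties are broken independently of $i$'s report.

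3. With probability $\rho$, it draws the allocation from $y^*$. Otherwise it selects a *trial*, each pair $(j,t)$ having probability $\kappa$. In trial $(j,t)$ it takes the permitted bundle $B\ni t$ that maximises
$$\sum_{s\in B}V_s(\hat p_{js}-\gamma)-\hat c_j(B).\tag{3}$$
If such a bundle exists and (3) is non-negative, the trial *goes ahead*. Then $j$ alone is hired, for $B$, and receives the value it completes minus $\gamma V(B)$. If not, nobody is hired.

4. Let $\pi_{jt}$ be the overall probability that step 3 assigns $t$ to $j$. Set $\tilde p_{jt}=1/\pi_{jt}$ if $j$ is assigned $t$ and completes it, and $\tilde p_{jt}=0$ otherwise. Whichever branch was drawn, each agent $i$ also receives
$$\rho\Big[F(y^*;\tilde p,\hat c)+\hat c_i(y^*)-F(y^i;\tilde p,\hat c)\Big].\tag{4}$$

### 4.3 Economic Properties

We first check that the trials supply every observation that the payments need.

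**Lemma 2.** *For any reports, if $z_{jt}(y^*)>0$, or $z_{jt}(y^i)>0$ for some $i$, then trial $(j,t)$ goes ahead when selected.*

*Proof.* The lottery in question gives $j$ some bundle $B\ni t$ with positive probability. Evaluate (3) for $B$ at the estimates used to compute that lottery. If the result were negative, deleting $B$ from those allocations would increase $F$, because $r$ is increasing. So the result is non-negative. Since $p^i\le\hat p$, it is also non-negative at $\hat p$. □

**Proposition 2.** *The mechanism is admissible.*

*Proof.* Let the other agents be truthful, let $i$ report anything, and let $p$ and $c$ be the true POS and costs. We have $\mathbb E\,\tilde p_{jt}=p_{jt}$ whenever $\pi_{jt}>0$. By Lemma 2, this covers every coordinate on which (4) depends. Hence the expectation of (4), less $i$'s expected cost in the main branch, is

$$\rho\big[F(y^*;p,c)-F(y^i;p,c)\big].\tag{5}$$

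The second term does not depend on $i$'s report. A truthful report makes $y^*$ maximise the first term, and so also makes (5) non-negative.

The rest of $i$'s utility comes from its own trials. In each one it obtains either zero or expression (3) evaluated at the true POS and costs. A truthful report selects the best of these options. □

The next proposition is the central step.

**Proposition 3.** *The deficit is at most $V\max\{0,\ H/(2\tau)-\gamma\}$.*

*Proof.* Fix a truthful profile and suppress $c$ in $F$. Write $z^*=z(y^*)$ and define

$$M_i=\sum_tV_tz^*_{it},\qquad M=\sum_iM_i,\qquad A=\sum_{(j,t):\,z^*_{jt}>0}V_t .$$

Let $w_i=\sum_tV_tz^*_{it}p_{it}-c_i(y^*)$ be the surplus produced by $i$. Let $y'$ be $y^*$ with $i$'s bundle deleted from every allocation. Since $r\ge0$,

$$F(y^*;p)-F(y';p)\le w_i-\gamma M_i.\tag{6}$$

We now compare $y'$ with $y^i$. For each pair $(j,t)$ put

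$$a=z_{jt}(y')+\kappa,\qquad b=z_{jt}(y^i)+\kappa,\qquad\delta=p_{jt}-p^i_{jt}\in[0,\omega_i].$$

The Bregman divergence of $r$ between these two marginals is $D(a,b)=a\ln(a/b)-a+b\ge0$. The lottery $y'$ is feasible in step 2, so first-order optimality of $y^i$ gives

$$F(y';p^i)-F(y^i;p^i)\le-\tau\sum_{j,t}V_tD(a,b).$$

Replacing $p^i$ by $p$, we obtain

$$F(y';p)-F(y^i;p)\le\sum_{j,t}V_t\big[\delta(a-b)-\tau D(a,b)\big].$$

A term with $a\le b$ is non-positive. If $a>b$, then $z^*_{jt}>0$ and $a=z^*_{jt}+\kappa$. Writing $s=1-b/a\in(0,1)$, we have $D(a,b)=a[-\ln(1-s)-s]\ge as^2/2$. The bracket is then at most

$$a\,(\omega_is-\tau s^2/2)\le a\,\omega_i^2/(2\tau).$$

Therefore

$$F(y';p)-F(y^i;p)\le\frac{\omega_i^2}{2\tau}(M+\kappa A).\tag{7}$$

Add (6) and (7) and sum over $i$. The rents in (5) exceed the main branch's welfare $\rho\sum_iw_i$ by at most

$$\rho\Big[\frac H{2\tau}(M+\kappa A)-\gamma M\Big].$$

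In a trial $(j,t)$ that goes ahead, welfare exceeds the trial rent by $\gamma V(B)\ge\gamma V_t$. By Lemma 2, the trials earn the centre at least $\gamma\kappa A$. Since $\rho\le1$, Equation (1) bounds the deficit by

$$\Big(\frac H{2\tau}-\gamma\Big)(\rho M+\kappa A).$$

Finally, $M\le V$ and $A\le nmV$, so $0\le\rho M+\kappa A\le V$. □

**Proposition 4.** *The loss is at most $V(\gamma+\tau\Lambda+1/n)$.*

*Proof.* The welfare of $y^*$ is at least $F(y^*;p,c)$. This is at least the value of $F$ at an efficient allocation, which is at least $\mathrm{OPT}-(\gamma+\tau\Lambda)V$. Trials have total probability $1/n$ and non-negative welfare, and $\mathrm{OPT}\le V$. □

**Theorem 1.** *In the setting of Section 4.1, for every trust function and every $S\ge0$, there is an admissible mechanism with deficit at most $S$ and loss at most*

$$\min\left\{V\sqrt{2H\Lambda},\ \frac{V^2H\Lambda}{2S}\right\}+\frac Vn,\qquad\Lambda=\ln(1+n^2m).$$

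*For $S=0$, the second term of the minimum is read as infinite.*

*Proof.* Apply Propositions 2–4. For the first bound take $\tau=\sqrt{H/(2\Lambda)}$ and $\gamma=H/(2\tau)$. For the second take $\gamma=0$ and $\tau=HV/(2S)$. □

## 5. Optimality of the Generalised Mechanism

We now fix averaging trust. Suppose a group of potential performers is evenly divided about a rival. Any member of the narrow majority can then reverse the verdict, and near-efficiency forces the centre to pay rents to all of them. We build an instance containing many such contests at once. The difficulty is to let each group's ratings carry enough weight, although all groups rate the same work.

### 5.1 Representing Many Contests with Few Tasks

Inclusions of the following kind are known for random sign vectors (Litvak, Pajor, Rudelson, & Tomczak-Jaegermann, 2005). We give a direct proof by the standard fourth-moment method.

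**Lemma 3.** *Let $L,u\ge1$ be integers, $q=Lu$ and $a=1/\sqrt{3u}$. There is a set $\Gamma\subseteq\{\pm1\}^q$ with $|\Gamma|\le2^L(2u)^4$ whose convex hull contains $[-a,a]^q$.*

*Proof.* Take a field of characteristic two with between $u$ and $2u$ elements. Evaluate a uniformly random polynomial of degree at most three at $u$ distinct points, and apply a balanced map to $\{\pm1\}$. The resulting vector $h$ has four-wise independent uniform signs and takes at most $(2u)^4$ values.

For $\xi\in\mathbb R^u$, the variable $X=\langle h,\xi\rangle$ satisfies $\mathbb EX^2=\|\xi\|_2^2$ and $\mathbb EX^4\le3\|\xi\|_2^4$. Hölder's inequality gives

$$\mathbb E|X|\ge\|\xi\|_2/\sqrt3\ge a\|\xi\|_1.\tag{8}$$

Let $\Gamma$ consist of the vectors $(s_1h,\dots,s_Lh)$, over all values of $h$ and all signs $s_l$. For $\xi=(\xi^1,\dots,\xi^L)\in\mathbb R^q$,

$$\max_{v\in\Gamma}\langle v,\xi\rangle=\max_h\sum_l|\langle h,\xi^l\rangle|\ge a\|\xi\|_1 .$$

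The right side is the support function of the cube, so the inclusion follows by separation. □

### 5.2 The Hard Instance

Let $n\ge400$ and $q=Lu\le n/200$. Take $\Gamma$ and $a$ from Lemma 3, and put $V_0=16n/a$.

**Tasks.** For each $v\in\Gamma$ there are $n^3$ *main tasks* labelled $v$, each worth $V_0/n^3$. There are also $q$ *local tasks*, each worth $4$. The total number of tasks is at most $2^Ln^8$.

**Agents.** One agent is the *prime contractor*. From the others we form $q$ groups of $2N+1$ agents, with $N$ as large as possible. Then

$$(N+1)q\ge(n-q)/2\ge0.49n.$$

A member of group $g$ can perform only local task $g$. Leftover agents cannot perform any task.

**The prime contractor's bids.** There is one bundle for each $b\in\{0,1\}^q$. By Carathéodory's theorem, $ab$ is a convex combination of at most $q+1$ elements of $\Gamma$. Rounding the coefficients gives a set of $n^3$ main tasks whose average label $\phi(b)$ satisfies

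$$\|\phi(b)-ab\|_\infty\le(q+1)/n^3.$$

Bundle $b$ consists of these tasks and the local tasks with $b_g=1$. Its cost is fixed at $V_0/2+4\sum_gb_g$. In this instance

$$V=V_0+4q\le28n\sqrt u.\tag{9}$$

**Types.** Everyone rates every local task as certain to succeed. A member of group $g$ has a type $(\sigma,s)$, with $\sigma\in\{-1,0,1\}$ and $s\in[0,4]$. Its cost is $4-s$, so its surplus is $s$.

If $\sigma=\pm1$, it believes that the prime contractor would complete exactly the main tasks with $v_g=\sigma$. If $\sigma=0$, its rating is the equal mixture of these two. Agents outside the groups believe that the prime contractor completes all main tasks or none, with equal probability. All other ratings are fixed.

Let $D_g$ be the sum of the signs in group $g$. The prime contractor's POS on a task labelled $v$ is $\frac12+\frac1{2n}\langle D,v\rangle$, so its surplus on bundle $b$ is $(8/a)\langle D,\phi(b)\rangle$.

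We use only profiles with all $|D_g|\le1$. For these, the surplus differs from $8\sum_gb_gD_g$ by at most

$$8\sqrt{3u}\;q(q+1)/n^3\le q/64.\tag{10}$$

Thus, up to an error of $q/64$, welfare is a sum over $q$ contests. Contest $g$ contributes $8D_g$ if the prime contractor takes local task $g$, the member's surplus if a member takes it, and zero otherwise. Every combination of these choices is feasible.

### 5.3 The Lower Bound

**Proposition 5.** *In this instance, every admissible mechanism has loss greater than $VL\sqrt u/(500n)$ or deficit greater than $V/(500\sqrt u)$.*

*Proof.* By (9), it suffices to show that a loss of at most $q/16$ forces a deficit of at least $n/16$.

At a given profile, let $\ell_g\ge0$ be the best contribution available in contest $g$, minus its expected contribution under the mechanism. By (10),

$$\sum_g\ell_g\le q/16+2q/64\le q/8.\tag{11}$$

Draw a profile as follows, independently across groups. Assign roles uniformly within each group, so that $N$ members have type $(1,0)$, another $N$ have type $(-1,0)$, and one is the *swing agent*. The swing agent's type is uniform on

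$$(1,0),\quad(-1,0),\quad(0,1),\quad(1,4).$$

Its sign equals $D_g$.

Fix everything except the type of the swing agent in group $g$. Let $U(\sigma,s)$ be its rent and $x(\sigma,s)$ its probability of being hired. The type $(0,2)$ is the midpoint of $(1,4)$ and $(-1,0)$. Only the rating of one performer varies among these types, so Lemma 1(b) applies:

$$U(1,4)+U(-1,0)\ge2U(0,2).$$

Lemma 1(a) and individual rationality give

$$U(0,2)\ge x(0,1),\qquad U(1,0)\ge U(1,4)-4x(1,4).$$

Combining these inequalities,

$$U(1,0)+U(-1,0)\ge2x(0,1)-4x(1,4).\tag{12}$$

At type $(0,1)$, hiring the swing agent is the only choice with a positive contribution, so $\ell_g=1-x(0,1)$. At type $(1,4)$, the prime contractor would contribute $8$, so $\ell_g\ge4x(1,4)$. Each of these types has probability $1/4$. Taking expectations in (12) gives

$$\mathbb E\big[U(1,0)+U(-1,0)\big]\ge2-8\,\mathbb E\ell_g .$$

When the swing agent has type $(1,0)$ or $(-1,0)$, it shares that type with $N$ other members. Given the entire profile, it is equally likely to be any of these $N+1$ agents. Their expected total rent is therefore $N+1$ times its own. All other rents are non-negative, so the expected rent of group $g$ is at least

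$$\frac{N+1}4\,(2-8\,\mathbb E\ell_g).$$

Summing over groups and using (11), the expected total rent is at least $(N+1)q/4\ge0.12n$. Welfare is at most $9q\le0.045n$. By Equation (1), some profile has a deficit of at least $0.075n>n/16$. □

**Theorem 2.** *Let $n\ge400$, $n^{16}\le m\le2^n$ and $0\le S\le V/500$. Consider the instances of Section 4.1 with averaging trust, $n$ agents, at most $m$ tasks and maximum allocation value $V$. In the worst such instance, the least loss attainable by admissible mechanisms with deficit at most $S$ is*

$$\Theta\!\left(\min\left\{V\sqrt{\frac{\ln m}n},\ \frac{V^2\ln m}{nS}\right\}\right),$$

*where the implied constants are absolute.*

*Proof.* The upper bound is Theorem 1 with $H=1/n$ and $\Lambda=O(\ln m)$. In this range the term $V/n$ is absorbed.

For the lower bound, choose

$$L=\left\lceil\frac{\log_2m}{400}\right\rceil,\qquad u=\left\lfloor\min\left\{\Big(\frac V{500S}\Big)^2,\ \frac n{200L}\right\}\right\rfloor .$$

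Since $L\le n/200$ and $S\le V/500$, the minimum is at least $1$. Hence $u$ is a positive integer and is at least half of that minimum. Also $Lu\le n/200$ and $2^Ln^8\le m$.

Rescale the instance of Section 5.2 to have value $V$. Since $S\le V/(500\sqrt u)$, Proposition 5 forces a loss greater than $VL\sqrt u/(500n)$. This has the claimed order. □

The bound on $S$ cannot be relaxed by more than a constant factor. Under averaging trust, the GTBM's reduced payments give each agent a rent of at most its own surplus plus $V/n$. A deficit of $V$ therefore buys full efficiency.

The instance above uses correlated failures and $2^q$ bids. The next theorem, proved in Appendix A, shows that these features account for at most a factor $O(\sqrt{\ln n})$ when $m$ is polynomial in $n$.

**Theorem 3.** *There is a constant $c>0$ such that, for all sufficiently large $n$, some instance with averaging trust, at most $n^4$ tasks and at most $n$ bids per agent has the following property. Every admissible mechanism with deficit at most $S$, where $0\le S\le cV$, has loss at least*

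$$c\,\min\left\{\frac V{\sqrt n},\ \frac{V^2\ln n}{nS}\right\}.$$

*This also holds if ratings are averaged task by task and all outcomes are independent.*

## 6. Discussion

Under averaging trust, and with polynomially many tasks, exact efficiency can cost the centre a constant fraction of the value at stake, however large the society. Giving up $O(V\sqrt{\ln n/n})$ in welfare removes the deficit entirely. Beyond a subsidy of that same order, the optimal loss falls in inverse proportion to the subsidy, over the range of Theorem 2. Four issues remain.

- **Liability.** Participation and budget constraints hold in expectation over the lottery and the outcomes. A rare trial can trigger a transfer of order $n^2mV$. The lower bounds remain valid if transfers are capped, but our mechanism does not cover that case.

- **Requesters.** We assume known additive values. With private requester values, efficiency and budget balance conflict even when tasks never fail (Myerson & Satterthwaite, 1983).

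- **Few tasks.** Theorem 1 holds for every $m$, but we have not shown it to be optimal when $m$ is small.

- **Computation.** The mechanism solves $n+1$ concave programmes over lotteries exactly. Winner determination for XOR bids is NP-hard, and we make no claim of polynomial running time.

## Appendix A. Proof of Theorem 3

**The instance.** Let $L=\lfloor\log_2n\rfloor$, and call each $k\in\{\pm1\}^L$ a *plan*. There is one prime contractor, and the other agents are *helpers*. Each agent has one bundle per plan. The prime contractor's bundle contains a main task $t_k$ worth $2n$. A helper's bundles all contain its own task, worth $2$.

For any two bundles belonging to different agents and different plans, add a worthless task to both. An allocation then consists of a plan and a set of hired agents. We assign an arbitrary plan to the empty allocation. There are at most $n^4$ tasks, and $2n\le V\le4n$.

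Only main tasks can fail. At most one is ever attempted, so correlation plays no role.

An *informed* helper has a signal $(b,\sigma)$, with $b\in\{1,\dots,L\}$ and $\sigma=\pm1$. It rates the prime contractor's POS on $t_k$ at $(1+\sigma k_b)/2$. All other agents are *uninformed* and rate it at $1/2$. The prime contractor's cost is $n$, so its surplus is the sum of $\sigma k_b$ over the informed helpers.

A *neutral* helper at *level* $\lambda$ has surplus $\lambda$ in every plan. A *hedged* helper is informed and has surplus $1-\sigma k_b/4$ in plan $k$. We count its level as $1$.

**The distribution.** Let the mechanism have loss $T$, and put $u=\max\{1,\lceil(40T/L)^2\rceil\}$. If $Lu>n/4$, then $T=\Omega(\sqrt{nL})$ and we are done. Otherwise assign the following roles to the helpers uniformly at random.

- For each signal there are $N=\lfloor n/(8L)\rfloor$ neutral *regulars* holding it.
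- For each $b$ there are $u$ *swing* roles. Independently, each is hedged with probability $1/2$, informed and neutral with probability $\varepsilon=1/1600$, and otherwise uninformed and neutral. If informed, it has index $b$ and a uniform sign.
- The remaining helpers, at least $n/4$ of them, are uninformed neutral regulars.

Neutral levels are independent and uniform on $\{1,\frac12,\dots,2^{1-J}\}$, where $J=L+2$. Let $W_0$ be the sum of all helpers' levels.

**Step 1: the plan follows the hedged helpers' signals.** Let $A_b$ and $B_b$ be the sums of the signs of the hedged and the informed neutral helpers with index $b$. The best welfare under plan $k$ is

$$W_k=W_0+\langle k,A+B\rangle^+-\tfrac14\langle k,A\rangle\le W_0+\tfrac12\|A\|_1+\tfrac14\langle k,A\rangle+\|B\|_1 .$$

Maximising this bound, and also trying the plan that matches the signs of $A$, gives

$$\big|\mathrm{OPT}-W_0-\tfrac34\|A\|_1\big|\le\|B\|_1.\tag{13}$$

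It follows that $\langle k,A\rangle\ge\|A\|_1-8\|B\|_1-4(\mathrm{OPT}-W_k)$.

Let $R$ be the total surplus, under the chosen plan, of the helpers not hired. The chosen allocation loses at least $\mathrm{OPT}-W_k+R$. Each hedged helper has surplus at least $3/4$, so at most $4R/3$ of them are not hired.

The variable $A_b$ is distributed as half a sum of $2u$ uniform signs, so (8) gives $\mathbb E|A_b|\ge0.4\sqrt u$. Also $\mathbb E|B_b|\le\sqrt{\varepsilon u}$. Therefore

$$\mathbb E\sum_{\text{hired hedged helpers}}\sigma k_b\ \ge\ 0.2L\sqrt u-4T\ \ge\ L\sqrt u/10.\tag{14}$$

**Step 2: neutral helpers keep their surplus.** For a neutral helper $i$, vary only its level. Write $U(\lambda)$ for its rent and $x(\lambda)$ for its probability of being hired. Summing over the $J$ levels, define

$$e_i=\frac1n+\sum_\lambda\lambda\big(1-x(\lambda)\big),\qquad Q_i=U(1)-1+e_i .$$

Lemma 1(a) gives $U(2\lambda)\ge U(\lambda)+\lambda x(\lambda)$ for each level $\lambda<1$. The lowest level is at most $1/n$, so $Q_i\ge0$. The same lemma gives

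$$U(\lambda)-\lambda\ge U(1)-1=Q_i-e_i.\tag{15}$$

Since levels are uniform and $\mathbb ER\le T$, we have $\mathbb E\sum_ie_i\le1+JT$.

Condition on a swing role being neutral with the same ratings as a given regular. The two roles are then exchangeable. As $e$ and $Q$ are non-negative, the regular's expectation of either is at least the probability of this event times the swing role's conditional expectation.

Let $\bar e$ be the average over swing roles of $\mathbb E[e\mid\text{uninformed}]$. A swing role is uninformed with probability at least $1/4$, and there are at least $n/4$ uninformed regulars. Hence $\bar e\le16(1+JT)/n$.

**Step 3: informed helpers earn more.** The uninformed type at level $1$ is the midpoint of the two hedged types with index $b$. By Lemma 1(b), hedged helpers earn at least $1-\bar e$ on average.

By Lemma 1(a), an informed neutral type at level $1$ earns at least the rent of the corresponding hedged type plus $\frac14\mathbb E[\sigma k_b\mathbf 1_{\text{hired}}]$, evaluated at that hedged type. The expected number of hedged helpers is $Lu/2$. By (14), the average over swing roles of $\mathbb E[Q\mid\text{informed neutral}]$ is thus at least

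$$\frac1{20\sqrt u}-\bar e .$$

By exchangeability, the $2LN$ informed regulars have expected total $Q$ at least $\varepsilon LN$ times this quantity. For large $n$ we have $n/10\le LN\le n/8$. Using (15) and adding the hedged helpers,

$$\mathbb E\Big[\sum_iU_i-W_0\Big]\ge\frac{\varepsilon n}{200\sqrt u}-\frac{(1+\varepsilon)n}8\,\bar e-(1+JT)\ge\frac{\varepsilon n}{200\sqrt u}-4(1+JT).$$

By (1), (13) and $\mathbb E|A_b|\le\sqrt{u/2}$, the left side is at most $S+L\sqrt u$. Since $L\sqrt u\le L+40T$, we obtain

$$(L+40T)\,(S+L+40T+4+4JT)\ge\varepsilon nL/200 .$$

For small $c$ and large $n$, this inequality and $S\le cV$ exclude $T<L$. Hence $T(S+T\ln n)=\Omega(n\ln n)$. As $V=\Theta(n)$, the theorem follows. □
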